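# Square-Root Regret in Exogenous MDPs with Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exogenous Markov decision processes (ExoMDPs), in which an unknown set of $k$ out of $d$ state factors determines the control problem, while the others follow an arbitrary Markov chain that the learner cannot influence. Efroni et al. [2022a] proved a PAC bound that is logarithmic in $d$ under a reachability assumption, and left $\sqrt T$ regret as an open problem. We solve this problem without any reachability assumption. With factors of size $S$, $A$ actions and horizon $H$, our algorithm has regret $\widetilde O\big(\sqrt{H^5S^{k-1}(S+\log d)AT}\big)$ over $T$ episodes. It uses a scope consistency test to certify, during learning, that the factors it acts on are relevant. The same algorithm retains $\sqrt{T\log d}$ regret when $k$ is unknown. We also prove a lower bound that matches the rate for known $k$, up to one factor of $H$ and logarithmic terms that do not involve $d$.

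## 1 Introduction

In reinforcement learning (RL), an agent must collect reward in an environment whose dynamics it learns along the way. The cost of this learning is well understood for tabular Markov decision processes (MDPs), where the regret grows as the square root of the number of states [Azar et al., 2017, Jin et al., 2018]. However, states are often described by many variables, most of which have no bearing on the task. Each such variable multiplies the number of states, although it does not change the optimal policy.

The *ExoMDP* model of Efroni et al. [2022a] isolates this difficulty. A state consists of $d$ factors with $S$ values each. An unknown set of $k$ *endogenous* factors responds to the actions and determines the rewards. The remaining *exogenous* factors evolve on their own, with arbitrary correlations across factors and steps. One would like to learn almost as fast as in an MDP with $S^k$ states.

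To our knowledge, the best guarantee for this model is still that of Efroni et al. [2022a]. Their algorithm finds an $\epsilon$-optimal policy in $\mathrm{poly}(S^k,A,H,\log d)\cdot(\epsilon^{-2}+\eta^{-2})$ episodes, provided that every reachable endogenous state can be reached with probability at least a known $\eta$. It explores first and optimizes afterwards, so the resulting regret scales as $T^{2/3}+\eta^{-2}$. Their open problems include obtaining $\sqrt T$ regret and removing the need to know $k$.

General tools do not answer these questions. The Bellman rank of an ExoMDP can be $\Omega(d)$ [Efroni et al., 2022a]. Regret bounds for selecting a state representation are polynomial in the number of candidates [Maillard et al., 2013, Ortner et al., 2019], which here is $\binom dk$. Algorithms for factored MDPs need every factor to have few parents, and the exogenous factors may have $d-k$.

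In this paper we give the first algorithm for ExoMDPs with **$\sqrt T$ regret and logarithmic dependence on $d$**. Its regret is
$$\widetilde O\Big(\sqrt{H^5S^{k-1}(S+\log d)AT}\Big)$$
for every $T$, with no reachability assumption and no additive lower-order term. It follows that a number of episodes essentially linear in $S^k$ suffices to find a near-optimal policy.

Our starting point is the *consistent scopes* method of Rosenberg and Mansour [2021], which builds on Strehl et al. [2007]. They run an optimistic learner alongside a test that compares the estimates on a scope with the estimates on its union with another scope. Their learner may act on any scope that survives, and their regret bound sums over all scopes. We use the comparison in the other direction: the learner ignores a factor until an inconsistency proves that it is endogenous. Restricting play to endogenous policies, and certifying factors with tolerances that depend on the size of the scope, are ideas of Efroni et al. [2022a]. What is new is a way to stay nearly optimistic while ignoring relevant factors. We show that the missing optimism is covered by a function of the ignored factors alone, and that this function is small on average until the test certifies another factor.

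Our algorithm also runs without knowledge of $k$, at the price of an additional factor $S^{k/2}$. Finally, we prove a lower bound of $\Omega\big(\sqrt{H^3S^{k-1}(S+\log d)AT}\big)$. Thus $\log d$ must multiply $S^{k-1}$ in the regret, even though the unknown structure can be described with only $O(k\log d)$ bits.

Our results are statistical. The algorithm enumerates scopes, so for known $k$ its running time is polynomial in $d^k$. Two neighbouring lines of work address different questions. For exogenous noise in rich observations, Efroni et al. [2022b] and Mhammedi et al. [2024] prove PAC bounds, assuming nearly deterministic dynamics and a simulator, respectively. Wan et al. [2024] and Maran et al. [2026] prove $\sqrt T$ regret in models where exogenous inputs drive the controlled state, but the split of the state is given to the learner.

## 2 Preliminaries

The learner interacts with an MDP for $T\ge2$ episodes of $H$ steps. The action set is $[A]$ with $A\ge2$. At step $h$ of episode $t$, the learner observes a state $x_h^t$, plays $a_h^t$, receives $r_h^t\in[0,1]$ and moves to $x_{h+1}^t$. Let $\mathrm{val}(\pi)$ be the expected return of a policy $\pi$, and let $\pi^t$ be the policy of episode $t$. The *regret* is
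$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_\pi \mathrm{val}(\pi)-\mathrm{val}(\pi^t)\Big).$$

### 2.1 Exogenous MDPs

The state space is $[S]^d$ with $S\ge2$. A *scope* is a set $J\subseteq[d]$, and $x[J]\in[S]^J$ is the restriction of $x$ to $J$. The set $[S]^\emptyset$ has one element.

**Definition 1.** An MDP is an *ExoMDP* with endogenous scope $I$ if the following hold.

1. The initial components $x_1[I]$ and $x_1[I^c]$ are independent.
2. Given the past, the pair $(r_h,x_{h+1}[I])$ is drawn from a kernel $P_h^{\rm en}(\cdot\mid x_h[I],a_h)$. Independently, $x_{h+1}[I^c]$ is drawn from a kernel $P_h^{\rm ex}(\cdot\mid x_h[I^c])$.

We write $k=|I|\ge1$. The learner knows neither $I$, nor the kernels, nor the initial distribution. Efroni et al. [2022a] treat the special case of deterministic rewards and kernels that do not depend on $h$. Until Section 5, the learner is given a bound $m$ with $k\le m\le d$.

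**Remark (Conventions).** Logarithms are natural unless a base is shown. The notation $\widetilde O$ hides polylogarithmic factors in $S^k,A,H,T,1/\delta$, but not in $d$, and $\lesssim$ hides absolute constants. In the algorithm and its analysis, rewards are divided by $H$ so that all values lie in $[0,1]$. The regret is always measured on the original scale.

## 3 Structure Learning in ExoMDPs

The learner holds a *certified scope* $C$, and its policies read only $x[C]$. If $C\subseteq I$, then within each episode the exogenous trajectory is independent of the actions, the rewards and the trajectory of $x[C]$. Any scope that shows a dependence on these quantities must therefore meet $I$.

A *candidate* is a scope $J\subseteq[d]\setminus C$ with $|J|\le m-|C|$, including the empty scope. Suppose that $n$ episodes have been played with the current $C$, and fix a step $h$. A *probe* is a sequence $f_1,\dots,f_n\in[0,1]$ computed from the actions, the rewards and $x[C]$. The set $\mathcal F_h$ of probes that we use is specified in Section 4.1.

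For a candidate $J$, a function $g:[S]^J\to[0,1]$ and a value $z\in[S]^J$, put $g_{t,z}=\mathbb I\{x_h^t[J]=z\}\,g(x_{h+1}^t[J])$ and define
$$\hat\mu(f,z)=\sum_{t=1}^n f_t\,g_{t,z},\qquad \hat\nu(f,z)=\frac1n\Big(\sum_{t=1}^nf_t\Big)\Big(\sum_{t=1}^ng_{t,z}\Big).$$
The first quantity is measured on the union $C\cup J$. The second is its prediction from separate measurements on $C$ and on $J$. We compare the two on the square-root scale:
$$D_h(z;J,g)=\max_{f\in\mathcal F_h}\Big|\sqrt{\hat\mu(f,z)}-\sqrt{\hat\nu(f,z)}\Big|,\qquad Z_h(J,g)=\Big(\sum_{z}D_h(z;J,g)^2\Big)^{1/2}.\tag{1}$$
For a confidence parameter $\delta\in(0,1)$, let
$$\tau=\log\frac{100(m+1)^2S^mAHT^4}{\delta},\qquad \Lambda=\tau+\frac{\log d}{S},\qquad \theta_j=36\sqrt{S^j\Lambda}.$$

**Definition 2.** The pair $(J,g)$ is *consistent* at step $h$ if $Z_h(J,g)\le\theta_{|J|}$. A *slice* of $(J,g)$ is a pair $(J',g(\cdot,w))$ with $J'\subseteq J$ and $w\in[S]^{J\setminus J'}$.

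The empty scope has $Z_h=0$, so it is always consistent. The test has two further properties, both proved in Appendix A.

First, it is valid for all functions $g$ at once, so $g$ may be computed from the data being tested. This is the reason for summing over $z$ in (1): the union bound over $g$ and $J$ is paid once for the whole sum.

Second, inconsistency passes to the endogenous part. If $(J,g)$ is inconsistent, then so is one of its slices on $J\cap I$. An inconsistent slice of minimum size therefore contains only endogenous factors.

## 4 The CS-Q Algorithm

Certified Scope Q-learning (CS-Q) runs in phases. Within a phase, $C$ is fixed and the learner runs tabular Q-learning on $x[C]$, although this process need not be Markov. The phase ends when the test certifies new factors. Besides $m$, the algorithm has a trade-off parameter $B\ge1$, and we set
$$\gamma_0=B\sqrt{\frac{T\Lambda}{mAH\tau}}.$$

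> **Algorithm 1: CS-Q**
>
> **Input:** $\delta,T,m,B$. Start with $C=\emptyset$, and stop after $T$ episodes in total.
>
> 1. Begin a phase: discard all data, set $Q_h\equiv1$ for $h\in[H]$, and set $\gamma=\gamma_0/S^{|C|}$.
> 2. For $n=1,2,\dots$:
>    - Play one episode with $a_h=\arg\max_aQ_h(x_h[C],a)$, breaking ties by index.
>    - Apply update (2) to every block completed in this episode.
>    - Compute the correction $W^J$ by (3) for every candidate $J$.
>    - Test $(J,1)$ and $(J,W^J_{h+1})$ at step $h$, for all $J$ and $h$.
>    - If some pair is inconsistent, take one of its slices $(J',g')$ that is inconsistent at the same step and has minimum $|J'|$. Set $C\leftarrow C\cup J'$ and go to 1.

**Remark (Computational complexity).** There are at most $(d+1)^m$ candidates, and a pair has at most $(S+1)^m$ slices. The running time is thus polynomial in $d^m,S^m,A,H,T$.

### 4.1 Learning on the Certified Scope

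Number the episodes from the start of the phase, and write $c_h^t=x_h^t[C]$. Let $Q^t$ be the table used in episode $t$, and let $U_h^t(c)=\max_aQ_h^t(c,a)$ and $U^t_{H+1}=0$. The target at step $h$ is
$$y_h^t=\min\{1,\;r_h^t+U_{h+1}^t(c_{h+1}^t)\}.$$

We use the update schedule of Zhang et al. [2020]. The episodes that visit a triple $(h,c,a)$ are divided into consecutive *blocks* of lengths $\ell_1=H$ and $\ell_{i+1}=\lfloor(1+1/H)\ell_i\rfloor$. When a block $\omega$ is completed, we set
$$Q_h(c,a)\leftarrow\min\Big\{1,\ \frac1{|\omega|}\sum_{t\in\omega}y_h^t+\frac{\gamma}{|\omega|}\Big\}.\tag{2}$$
Every nonempty block $\omega$ of step $h$, complete or not, contributes two probes to $\mathcal F_h$:
$$f_t=\mathbb I\{t\in\omega\}\qquad\text{and}\qquad f_t=\mathbb I\{t\in\omega\}\,y_h^t.$$

### 4.2 Constructing the Correction $W^J$

The table $Q$ need not be optimistic, since an optimal policy may use the uncertified factors $z=x[I\setminus C]$. If a value $z$ has frequency $p(z)$, then a block $\omega$ should contain about $|\omega|p(z)$ samples of it. A learner that knew $I$ would add a bonus of order $1/\sqrt{|\omega|p(z)}$. This bonus separates into two terms:
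$$\frac{2}{\sqrt{|\omega|p(z)}}\le\frac{\gamma}{|\omega|}+\frac1{\gamma\,p(z)}.$$
The first term does not involve $z$, and it is the bonus in (2). The second does not involve the action, so the learner can act without it. Bonuses inversely proportional to the count also appear in Kolter and Ng [2009], Ménard et al. [2021], and the quasi-optimism analysis of Lee and Oh [2025]. Here they allow one bonus to serve all candidates.

The correction accumulates the second term over the episode. Fix a candidate $J$ after $n$ episodes. Let $p_h(z)$ be the fraction of these episodes with $x_h^t[J]=z$, and set $W^J_{H+1}=0$. For $h=H,\dots,1$, let $\overline W_h(z)$ be the average of $W^J_{h+1}(x^t_{h+1}[J])$ over the episodes with $x_h^t[J]=z$, and define
$$\begin{aligned}\rho_h(z)&=D_h(z;J,1)+D_h(z;J,W^J_{h+1})+\sqrt\tau,\\ W^J_h(z)&=\min\Big\{1,\ \overline W_h(z)+\frac{21\rho_h(z)^2}{\gamma\,p_h(z)}\Big\}.\end{aligned}\tag{3}$$
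If $p_h(z)=0$, set $W_h^J(z)=1$. Corrections are used only in the test.

### 4.3 Regret Analysis

The following bound is proved in Appendix A.

**Theorem 1.** *Run CS-Q on an ExoMDP with $k\le m$. With probability at least $1-\delta$, every policy it plays depends only on endogenous factors, and*
$$\mathrm{Reg}_T=O\Big(\Big(B+\frac{S^k}{B}\Big)\sqrt{mH^5AT\,\tau\Lambda}\Big).$$
*In particular, $m=k$ and $B=S^{k/2}$ give $\mathrm{Reg}_T=\widetilde O\big(\sqrt{H^5S^{k-1}(S+\log d)AT}\big)$.*

Q-learning with Hoeffding bonuses [Jin et al., 2018], when told the scope $I$, has regret $\widetilde O(\sqrt{H^5S^kAT})$. Up to logarithms, our bound exceeds this by the factor $\sqrt{1+(\log d)/S}$.

*Proof sketch.* Only endogenous factors are certified, so there are at most $k+1$ phases. In each phase, $J=I\setminus C$ is a candidate. For this candidate we prove the corrected optimism inequality
$$U_h^t(c)+W_h^J(z)\ge V_h^\star(c,z).$$
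While $J$ passes the test, the correction costs $O(S^{|J|}\Lambda/\gamma)$ per step on average. The test also ensures that all blocks see nearly the same distribution of $z$, which replaces the Markov property in the analysis of Q-learning. The bonuses cost $\widetilde O(\gamma S^{|C|}AH^2)$ over the phase. Since $S^{|C|}S^{|J|}=S^k$, the same $\gamma_0$ balances the two costs in every phase. ∎

The uniform mixture of the $T$ policies has suboptimality $\mathrm{Reg}_T/T$. This gives a PAC bound with no reachability parameter.

**Corollary 2.** *If $k$ is known, then $T=\widetilde O\big(H^5S^{k-1}(S+\log d)A/\epsilon^2\big)$ episodes suffice to output an $\epsilon$-optimal mixture of endogenous policies with probability at least $1-\delta$.*

## 5 ExoMDPs with an Unknown Number of Endogenous Factors

The bound in Theorem 1 is exponential in the true size $k$ but only polynomial in $m$, because the threshold of each candidate depends on its own size. We can therefore afford a very loose choice of $m$.

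**Theorem 3.** *Run CS-Q with $B=1$ and $m=\min\{d,\lceil\log_ST\rceil\}$. On every ExoMDP, whatever its value of $k$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T=\widetilde O\Big(S^k\sqrt{H^5AT\big(1+\tfrac{\log d}{S}\big)}\Big).$$

*Proof.* If $k\le m$, apply Theorem 1 and note that $m$ and $\tau$ are $O(\log(SAHT/\delta))$. If $k>m$, then $S^k\ge T$, and the trivial bound $\mathrm{Reg}_T\le HT$ suffices. ∎

With this choice of $m$, the running time is quasi-polynomial.

## 6 Lower Bound

The following lower bound is proved in Appendix B.

**Theorem 4.** *Let $k\ge3$, $H\ge3k\log_2S$, $d\ge k+\log^2(S^kAH)$ and $T\ge HS^{k-1}(S+\log d)A$. For every algorithm there is an ExoMDP with $k$ endogenous factors on which*
$$\mathbb E[\mathrm{Reg}_T]=\Omega\Big(\sqrt{H^3S^{k-1}(S+\log d)AT}\Big).$$

The construction uses $k-1$ factors to encode a bandit with $\Theta(HS^{k-1}A)$ arms. All other factors are random signs. One arm may be good whenever one particular sign is positive. The learner has to rule this out for each arm separately, and each time it pays for a search over all signs.

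Theorems 1 and 4 determine the minimax regret up to a factor of $H$ and the logarithms hidden in $\widetilde O$. Two questions remain open. The first is the exact power of $H$. The second is whether any part of the extra factor $S^{k/2}$ in Theorem 3 is a necessary price for not knowing $k$.

## A Proof of Theorem 1

### A.1 Bellman Equations and Notation

Write $s=x[I]$. By backward induction, the optimal value functions depend on the state only through $s$. They satisfy $V^\star_{H+1}=0$ and
$$Q_h^\star(s,a)=\mathbb E[r_h+V^\star_{h+1}(s_{h+1})\mid s_h=s,a_h=a],\qquad V_h^\star(s)=\max_aQ_h^\star(s,a).$$
After rescaling, $r_h+V^\star_{h+1}(s_{h+1})\in[0,1]$. Let $\mathbb E_t$ denote expectation given everything before episode $t$, and define
$$G^t=\sum_{h=1}^H\big(V_h^\star(s_h^t)-Q_h^\star(s_h^t,a_h^t)\big)\in[0,H].$$
Telescoping the Bellman equations gives $\mathrm{Reg}_T=H\sum_t\mathbb E_tG^t$, where the sum is over all $T$ episodes.

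For $\alpha,\beta\ge0$, let $\varphi(\alpha,\beta)=(\sqrt\alpha-\sqrt\beta)^2$. This function is jointly convex and positively homogeneous of degree one, and hence subadditive. We also use the implication
$$|\sqrt\alpha-\sqrt\beta|\le D\quad\Longrightarrow\quad|\alpha-\beta|\le2D\sqrt\beta+D^2.\tag{4}$$

### A.2 Failure Events

**Lemma 5.** *Let $X_1,\dots,X_n\in[0,1]^N$ be adapted random vectors, each with at most one nonzero coordinate. Put $\hat\alpha=\sum_tX_t$ and $\alpha=\sum_t\mathbb E_tX_t$. For $u>0$, with probability at least $1-e^{-u}$,*
$$\sum_z\varphi(\hat\alpha_z,\alpha_z)\le4\big(N\log(e(n+1))+u\big).$$

*Proof.* Fix $\lambda\in[-\frac12,\frac12]^N$. We have $|\lambda\cdot X_t|\le1$ and $(\lambda\cdot X_t)^2\le\sum_z\lambda_z^2X_{t,z}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_te^{\lambda\cdot X_t}\le\exp\Big(\sum_z(\lambda_z+\lambda_z^2)\mathbb E_tX_{t,z}\Big).$$
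Apply Markov's inequality to the resulting supermartingale. Take a union bound over the at most $(n+1)^N$ vectors $\lambda$ whose coordinates are multiples of $1/n$. With probability at least $1-e^{-u}$, all of them satisfy
$$\sum_z\big(\lambda_z(\hat\alpha_z-\alpha_z)-\lambda_z^2\alpha_z\big)\le N\log(n+1)+u.$$
The choice
$$\lambda_z=\frac{\sqrt{\hat\alpha_z}-\sqrt{\alpha_z}}{2(\sqrt{\hat\alpha_z}+\sqrt{\alpha_z})},$$
with $0/0=0$, makes the $z$-th summand at least $\varphi(\hat\alpha_z,\alpha_z)/4$. Rounding $\lambda_z$ toward zero to a multiple of $1/n$ reduces the summand by at most $|\hat\alpha_z-\alpha_z|/n\le1$. Summing over $z$ proves the lemma. ∎

Every restart enlarges $C$, and $|C|\le m$, so there are at most $m+1$ phases. Condition on the history at the start of a phase. The test affects the Q-learner only by stopping it. We may therefore let the Q-learner run for $T$ episodes and regard the actual phase as a prefix of this run.

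Blocks are random, so we embed the probes in a family with deterministic labels. A label consists of an interval $[t_1,t_2]\subseteq[T]$, a pair $(c,a)$, and one of two types. At step $h$ it defines the probe
$$f_t=\mathbb I\{t_1\le t\le t_2,\ c_h^t=c,\ a_h^t=a\},$$
multiplied by $y_h^t$ for the second type. One more label defines the constant probe $f\equiv1$. There are at most $3T^2S^mA$ labels. We label each probe in $\mathcal F_h$ using the first and last episodes of its block.

For a fixed label $f$ and fixed $h,n,J,g$, define
$$\mu(f,z)=\sum_{t=1}^n\mathbb E_t[f_tg_{t,z}],\qquad\nu(f,z)=\frac1n\Big(\sum_{t=1}^n\mathbb E_tf_t\Big)\Big(\sum_{t=1}^n\mathbb E_tg_{t,z}\Big).$$
When $f$ or $g$ depends on the data, these expressions are first formed for fixed arguments and then evaluated at the realized ones. Put $\sigma_j=2\sqrt{S^j\Lambda}$, so that $\theta_j=18\sigma_j$. We define two failure events for each phase, and one for the whole run.

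**The event $F^{\rm test}$.** For some candidate $J$, some $h$ and $n\le T$, some $g:[S]^J\to[0,1]$, and some assignment of a label $f^z$ to each $z$,
$$\sum_z\varphi\big(\hat\mu(f^z,z),\mu(f^z,z)\big)>\sigma_{|J|}^2.$$
Both $\hat\mu$ and $\mu$ are linear in $g$. The left side is thus convex in $g$, and it suffices to consider $\{0,1\}$-valued functions.

Let $j=|J|$. Apply Lemma 5 to $X_{t,z}=f^z_tg_{t,z}$ with $u=S^j(\Lambda-\log(e(T+1)))$. There are $2^{S^j}$ functions and at most $(3T^2S^mA)^{S^j}$ assignments. Since $6e(T+1)\le33T$, a union bound gives
$$\Pr[F^{\rm test}]\le\sum_{j=0}^mHT\,d^{\,j-S^{j-1}}\big(33T^3S^mAe^{-\tau}\big)^{S^j}\le\frac{\delta}{3(m+1)}.$$
The last step uses $j\le S^{j-1}$ and the definition of $\tau$.

**The event $F^{\rm val}$.** For some triple $(h,s,a)$ or $(h,c,a)$, and some set $\Omega$ of consecutive visits to it,
$$\Big|\sum_{t\in\Omega}\big(r_h^t+V^\star_{h+1}(s^t_{h+1})-Q_h^\star(s_h^t,a_h^t)\big)\Big|>\sqrt{\tau|\Omega|}.$$
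Given the history up to $a_h^t$, each summand has mean zero and lies in an interval of length one. Apply the Azuma–Hoeffding inequality for each triple and each pair of first and last visit numbers. This gives
$$\Pr[F^{\rm val}]\le4S^mAHT^2e^{-2\tau}\le\frac{\delta}{3(m+1)}.$$

**The event $F^{\rm gap}$.** Over all $T$ episodes,
$$\sum_t\mathbb E_tG^t>2\sum_tG^t+2H\log(3/\delta).$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_t(\mathbb E_tG^t/(2H)-G^t/H)\big)$ is a supermartingale. Hence $\Pr[F^{\rm gap}]\le\delta/3$.

With probability at least $1-\delta$, none of these events occurs in any phase. We assume this for the rest of Appendix A.

### A.3 Certified Factors Are Endogenous

**Lemma 6.** *Suppose that $C\subseteq I$ and that $(J,g)$ is inconsistent at step $h$. Then some slice of $(J,g)$ on $J\cap I$ is inconsistent at step $h$.*

*Proof.* Define $\widetilde Z_h$ by (1), with $\mu,\nu$ in place of $\hat\mu,\hat\nu$ and with the same set of labels $\mathcal F_h$. We first show that, for every candidate $J$ and every $g$,
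$$|Z_h(J,g)-\widetilde Z_h(J,g)|\le3\sigma_{|J|}.\tag{5}$$
Because $F^{\rm test}$ does not occur, the vector $\big(\max_f|\sqrt{\hat\mu(f,z)}-\sqrt{\mu(f,z)}|\big)_z$ has Euclidean norm at most $\sigma_{|J|}$.

Next, write $\hat\nu(f,z)=\hat\alpha_f\hat\beta_z/n$ and $\nu(f,z)=\alpha_f\beta_z/n$, where the factors are the sums in their definitions. Then
$$\big|\sqrt{\hat\nu(f,z)}-\sqrt{\nu(f,z)}\big|\le\sqrt{\frac{\hat\alpha_f}n}\,\Big|\sqrt{\hat\beta_z}-\sqrt{\beta_z}\Big|+\sqrt{\frac{\beta_z}n}\,\Big|\sqrt{\hat\alpha_f}-\sqrt{\alpha_f}\Big|.$$
Here $\hat\alpha_f\le n$ and $\sum_z\beta_z\le n$. The constant probe in $F^{\rm test}$ gives $\sum_z\varphi(\hat\beta_z,\beta_z)\le\sigma_{|J|}^2$. The empty scope with $g=1$ gives $\varphi(\hat\alpha_f,\alpha_f)\le\sigma_0^2$ for every $f$. After maximizing over $f$, the left side therefore has Euclidean norm at most $\sigma_{|J|}+\sigma_0$. The triangle inequality now gives (5).

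Let $J'=J\cap I$ and $J''=J\setminus I$. If $J''$ is empty there is nothing to prove, so assume that it is not. Write $z=(v,w)$ according to this split, and let
$$q(w,w')=\Pr\big[x_h[J'']=w,\ x_{h+1}[J'']=w'\big].$$
This law is the same in every episode. The policy of episode $t$ reads only $x[C]$, and $C\subseteq I$. Given the earlier episodes, the exogenous trajectory is therefore independent of the endogenous states, the actions and the rewards. For a fixed label, $f_t$ is determined by the latter and by the earlier episodes. Showing the pair as a subscript, we obtain
$$\mu_{J,g}(f,(v,w))=\sum_{w'}q(w,w')\,\mu_{J',g(\cdot,w')}(f,v).$$
The same identity holds for $\nu$. Apply the subadditivity and homogeneity of $\varphi$, maximize over $f$, and sum over $(v,w)$. This gives
$$\widetilde Z_h(J,g)^2\le\sum_{w,w'}q(w,w')\,\widetilde Z_h\big(J',g(\cdot,w')\big)^2.$$
Hence some slice $(J',g')$ has $\widetilde Z_h(J',g')\ge\widetilde Z_h(J,g)$. Since $|J'|<|J|$, we have $\sigma_{|J|}\ge\sqrt2\,\sigma_{|J'|}$. Using (5) twice,
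$$Z_h(J',g')>15\sigma_{|J|}-3\sigma_{|J'|}\ge(15\sqrt2-3)\sigma_{|J'|}>\theta_{|J'|}.\qquad∎$$

A slice of a slice is a slice. By Lemma 6, the minimum inconsistent slice chosen by the algorithm has its scope inside $I$. This scope is nonempty, since the empty scope is always consistent. By induction, $C\subseteq I$ throughout the run, and there are at most $k+1$ phases.

### A.4 Corrected Optimism

Fix a phase, and let $J=I\setminus C$. This scope is a candidate because $k\le m$. Write $s=(c,z)$ and $z_h^t=x_h^t[J]$. Fix $n$, and let $W=W^J$ and $p_h,\overline W_h,\rho_h$ be computed after episode $n$ of the phase.

**Lemma 7.** *For all $t\le n$, $h\le H+1$ and $(c,z)$, we have $U_h^t(c)+W_h(z)\ge V_h^\star(c,z)$.*

*Proof.* We use backward induction on $h$, for all $t$ together. At $h=H+1$ both sides are zero. For $h\le H$, it suffices to show that, for every action $a$,
$$Q_h^t(c,a)+W_h(z)\ge Q_h^\star(s,a).$$
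Both terms on the left are nonnegative, so this is clear if either equals $1$.

Otherwise $p_h(z)>0$, and $Q_h^t(c,a)=\bar y+\gamma/|\omega|$, where $\bar y$ is the mean target in a completed block $\omega\subseteq[n]$. Let $\lambda=|\omega|p_h(z)$ and $\rho=\rho_h(z)$. By (3), the AM–GM inequality and $2\sqrt{21}\ge9$,
$$Q_h^t(c,a)+W_h(z)\ge\bar y+\overline W_h(z)+\frac{9\rho}{\sqrt\lambda}.\tag{6}$$
If $\rho>\sqrt\lambda$, the right side exceeds $1$ and we are done.

Assume that $\rho\le\sqrt\lambda$. Put $D=\rho-\sqrt\tau$ and $\omega_z=\{i\in\omega:z_h^i=z\}$. Each of the pairs
$$\big(|\omega_z|,\ \lambda\big),\qquad\Big(\sum_{i\in\omega_z}y_h^i,\ \lambda\bar y\Big),\qquad\Big(\sum_{i\in\omega_z}W_{h+1}(z_{h+1}^i),\ \lambda\overline W_h(z)\Big)$$
equals $(\hat\mu(f,z),\hat\nu(f,z))$ for a probe $f$ of $\omega$ and some $g\in\{1,W_{h+1}\}$. By (4), the two entries of each pair differ by at most $3D\sqrt\lambda$. In particular, $|\omega_z|\le4\lambda$.

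The set $\omega_z$ consists of consecutive visits to $(h,s,a)$, so the bound from $F^{\rm val}$ applies to it. Moreover, for $i\in\omega_z$,
$$r_h^i+V_{h+1}^\star(s_{h+1}^i)\le y_h^i+W_{h+1}(z_{h+1}^i).$$
This is the induction hypothesis if $y_h^i<1$, and it is trivial if $y_h^i=1$. Therefore
$$\begin{aligned}\lambda Q_h^\star(s,a)&\le|\omega_z|Q_h^\star(s,a)+3D\sqrt\lambda\\&\le\sum_{i\in\omega_z}\big(y_h^i+W_{h+1}(z^i_{h+1})\big)+2\sqrt{\tau\lambda}+3D\sqrt\lambda\\&\le\lambda\big(\bar y+\overline W_h(z)\big)+(9D+2\sqrt\tau)\sqrt\lambda.\end{aligned}$$
Since $9D+2\sqrt\tau\le9\rho$, dividing by $\lambda$ and comparing with (6) completes the induction. ∎

### A.5 Bounding the Regret of a Phase

**Lemma 8.** *Suppose that after episode $n$ of a phase, all tested pairs for $J=I\setminus C$ are consistent. Then*
$$\sum_{t=1}^nG^t\lesssim\frac{nHS^k\Lambda}{\gamma_0}+\gamma_0AH^2\tau+H^2S^{|C|}A.$$

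*Proof.* Write $\theta=\theta_{|J|}$, and define
$$\Delta_h^t=U_h^t(c_h^t)+W_h(z_h^t)-V_h^\star(s_h^t).$$
This is nonnegative by Lemma 7. With all sums over $t\le n$, let
$$\Delta_h=\sum_t\Delta_h^t,\qquad \mathcal W_h=\sum_tW_h(z_h^t),\qquad\Gamma_h=\sum_t\big(V_h^\star(s_h^t)-Q_h^\star(s_h^t,a_h^t)\big).$$

**The correction.** By consistency, the vector $\rho_h$ has Euclidean norm at most $2\theta+\sqrt{S^{|J|}\tau}\le3\theta$. Also, $\sum_znp_h(z)\overline W_h(z)=\mathcal W_{h+1}$. Summing (3) over the episodes gives
$$\mathcal W_h-\mathcal W_{h+1}\le\frac{21n}{\gamma}\sum_z\rho_h(z)^2\le\frac{189\,n\theta^2}{\gamma}.\tag{7}$$

**One block.** Fix $(h,c,a)$, and put $\overline Q=\sum_zp_h(z)Q_h^\star((c,z),a)$. We claim that every nonempty block $\omega$ of this triple satisfies
$$\begin{aligned}\Big|\sum_{t\in\omega}Q_h^\star(s_h^t,a)-|\omega|\overline Q\Big|&\le3\theta\sqrt{|\omega|},\\ \Big|\sum_{t\in\omega}W_{h+1}(z^t_{h+1})-\frac{|\omega|}n\mathcal W_{h+1}\Big|&\le3\theta\sqrt{|\omega|}.\end{aligned}\tag{8}$$
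Each left side is at most $\sum_z|\hat\mu(f,z)-\hat\nu(f,z)|$, where $f$ is the indicator of $\omega$ and $g$ is $1$ or $W_{h+1}$, respectively. We have $\sum_z\hat\nu(f,z)\le|\omega|$. By (4), Cauchy–Schwarz and consistency, the sum is at most $2\theta\sqrt{|\omega|}+\theta^2$. This proves (8) when $\theta\le\sqrt{|\omega|}$. Otherwise, each left side is at most $|\omega|\le\theta\sqrt{|\omega|}$.

By the definitions of the target and of $\Delta^t_{h+1}$,
$$y_h^t\le r_h^t+V_{h+1}^\star(s^t_{h+1})+\Delta_{h+1}^t-W_{h+1}(z_{h+1}^t).$$
Sum this over $\omega$. Using (8), the bound from $F^{\rm val}$ and $\sqrt\tau\le\theta$, we get
$$\sum_{t\in\omega}y_h^t\le\sum_{t\in\omega}\Delta_{h+1}^t+|\omega|\Big(\overline Q-\frac{\mathcal W_{h+1}}n\Big)+7\theta\sqrt{|\omega|}.\tag{9}$$

**Consecutive blocks.** Let $\omega'$ be the block that follows $\omega$. Then $|\omega'|/|\omega|\le1+1/H\le2$. For $t\in\omega'$ the action $a$ is greedy, so $U_h^t(c)=Q_h^t(c,a)$, and this entry was set by (2) from $\omega$. Combining (9) with the first inequality in (8) for $\omega'$ gives
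$$\begin{aligned}&\sum_{t\in\omega'}\Big(U_h^t(c)-Q_h^\star(s_h^t,a)+\frac{\mathcal W_{h+1}}n\Big)\\&\qquad\le\Big(1+\frac1H\Big)\sum_{t\in\omega}\Delta_{h+1}^t+2\gamma+14\theta\sqrt{|\omega|}+3\theta\sqrt{|\omega'|}.\end{aligned}\tag{10}$$
For the first block of a triple, the left side is at most $2H$.

**All blocks.** Since $\ell_i\ge H$, we have $\ell_{i+1}\ge(1+\frac1{2H})\ell_i$. Each triple thus has at most $2+3H\log T\le3H\tau$ nonempty blocks, and step $h$ has at most $M=3H\tau S^{|C|}A$ of them. These blocks partition $[n]$, so $\sum_\omega\sqrt{|\omega|}\le\sqrt{Mn}$.

Over all blocks of step $h$, the left sides of (10) add up to $\Delta_h+\Gamma_h-\mathcal W_h+\mathcal W_{h+1}$. By (7) and the nonnegativity of $\Delta_{h+1}^t$,
$$\Delta_h+\Gamma_h\le\Big(1+\frac1H\Big)\Delta_{h+1}+R,$$
where
$$R=\frac{189\,n\theta^2}{\gamma}+2\gamma M+17\theta\sqrt{Mn}+2HS^{|C|}A.$$
Multiply by $(1+1/H)^{h-1}$ and sum over $h$. Since $\Delta_{H+1}=0$ and $\Delta_1,\Gamma_h\ge0$, we obtain
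$$\sum_tG^t=\sum_h\Gamma_h\le eHR.$$
Finally, $2\theta\sqrt{Mn}\le n\theta^2/\gamma+\gamma M$. Substituting $\theta^2/\gamma=36^2S^k\Lambda/\gamma_0$ and $\gamma M=3\gamma_0AH\tau$ proves the lemma. ∎

### A.6 Completing the Proof

Lemma 8 covers all but the last episode of each phase, and that episode has $G^t\le H$. There are at most $k+1\le2m$ phases. Their certified scopes have distinct sizes, so the values $S^{|C|}$ sum to at most $2S^k$. Since $F^{\rm gap}$ does not occur,
$$\frac{\mathrm{Reg}_T}{H}\lesssim\frac{THS^k\Lambda}{\gamma_0}+m\gamma_0AH^2\tau+H^2S^kA+H\tau.$$
By the choice of $\gamma_0$, the first two terms sum to
$$\Big(B+\frac{S^k}B\Big)\sqrt{mH^3AT\tau\Lambda}.\tag{11}$$
This dominates $H\tau$, because $\Lambda\ge\tau$. Since $\mathrm{Reg}_T/H\le T$, we may replace the third term by
$$\min\{T,H^2S^kA\}\le\sqrt{H^2S^kAT}.$$
This is also at most (11), because $B+S^k/B\ge2S^{k/2}$. Multiplying by $H$ gives the regret bound. The policies are endogenous by Section A.3. ∎

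## B Proof of Theorem 4

**Embedding a bandit.** We use a variant of the construction of Domingues et al. [2021]. Suppose that $N$ states are available, with $4\le N\le S^k$. Let
$$b=\lfloor\log_2(N-2)\rfloor,\qquad H_0=\lfloor H/3\rfloor,\qquad H_1=H-b-H_0\ge H/3.$$
We use the strings in $\{0,1\}^b$ and two absorbing states, *win* and *lose*. An episode starts at the zero string and proceeds as follows.

- At step $h\le b$, action $1$ sets bit $h$ to $0$, and every other action sets it to $1$.
- At steps $b<h\le b+H_0$, an action $a\ge2$ at string $u$ pulls the *risky* arm $(h,u,a)$. Action $1$ leaves the string unchanged, except at step $b+H_0$, where it pulls the *safe* arm.
- A pull produces an outcome $Y\in\{\pm1\}$. It leads to *win* if $Y=1$, and to *lose* otherwise.
- The reward is $1$ in *win* during the last $H_1$ steps, and $0$ in all other cases.

Every episode pulls exactly one arm and has return $H_1(1+Y)/2$. The number of risky arms is $K=H_02^b(A-1)$. It satisfies $K\ge6$ and $NAH/48\le K<NAH$.

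**The term $S^k$.** Take $N=S^k$ and keep the other factors constant. We obtain a Bernoulli bandit with $K+1\le T$ arms, whose rewards are scaled by $H_1$. With $K+1\le T$ arms, every algorithm has expected regret $\Omega(\sqrt{KT})$ on some Bernoulli bandit [Auer et al., 2002]. This gives the lower bound $\Omega(\sqrt{H^3S^kAT})$.

**The term $S^{k-1}\log d$.** Take $N=S^{k-1}$. The remaining $d'=d-k+1$ factors hold independent uniform signs $\xi_1,\dots,\xi_{d'}$. They are drawn at the start of each episode and stay fixed during it. Our assumptions give $\sqrt{d'}\ge\log K$ and $d'\ge k$. The latter implies $\log d'\ge\frac12\log d$. Set
$$\varepsilon=\sqrt{\frac{K\log d'}{2T}}<1,\qquad n_0=\lfloor T/K\rfloor.$$

In instance $0$, the outcome $Y$ has mean $\varepsilon/2$ for the safe arm and mean $0$ for every risky arm. Instance $(i,j)$ is the same, except that risky arm $i$ has mean $\varepsilon\xi_j$. It is an ExoMDP whose endogenous factors are the first $k-1$ factors and sign $j$. Instance $0$ is an ExoMDP with any of these scopes.

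Let $N_i$ be the number of pulls of risky arm $i$. The expected regret in instance $0$ is $\frac14H_1\varepsilon\sum_i\mathbb E_0N_i$. Suppose that it is less than $H_1\varepsilon T/320$. Then some arm $i$ has $\mathbb E_0N_i\le T/(80K)$, and Markov's inequality gives
$$\Pr\nolimits_0[N_i>n_0]\le1/80.\tag{12}$$

We transfer (12) to some instance $(i,j)$ by the second moment method. The calculation must allow for the learner seeing the signs before it chooses an arm. Let $\chi_t$ indicate that episode $t$ is one of the first $n_0$ pulls of arm $i$, and define
$$L_{t,j}=\prod_{t'\le t}\big(1+\varepsilon\chi_{t'}\xi_j^{t'}Y_{t'}\big),\qquad L_t=\frac1{d'}\sum_jL_{t,j},$$
$$v_t=\frac1{d'^2}\sum_jL_{t,j}^2,\qquad X_t=\frac1{d'}\sum_jL_{t-1,j}\,\xi_j^t.$$
Then $L_{T,j}$ is the likelihood ratio, relative to instance $0$, of the experiment in which only the first $n_0$ pulls of arm $i$ are biased. The event $\{N_i>n_0\}$ is decided before any further outcome of this arm is seen. Hence
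$$\Pr\nolimits_{i,j}[N_i>n_0]=\mathbb E_0\big[L_{T,j}\,\mathbb I\{N_i>n_0\}\big].\tag{13}$$

In instance $0$, when $\chi_t=1$, the outcome $Y_t$ is a uniform sign independent of everything before it. Therefore
$$\mathbb E_0[L_t^2-L_{t-1}^2]=\varepsilon^2\,\mathbb E_0[\chi_tX_t^2],\qquad\mathbb E_0[v_t-v_{t-1}]=\varepsilon^2\,\mathbb E_0[\chi_tv_{t-1}].\tag{14}$$
For the same reason, $v_t(1+\varepsilon^2)^{-\sum_{t'\le t}\chi_{t'}}$ is a martingale. It follows that, for every $t$,
$$\mathbb E_0v_t\le\frac{(1+\varepsilon^2)^{n_0}}{d'}\le\frac1{\sqrt{d'}}.$$

Given the earlier episodes, the signs $\xi^t$ are independent and uniform. By Hoeffding's inequality, $X_t^2$ exceeds $uv_{t-1}$ with conditional probability at most $2e^{-u/2}$. Integrating this tail gives
$$\mathbb E_0(X_t^2-uv_{t-1})_+\le4e^{-u/2}\,\mathbb E_0v_{t-1}.$$
Now take $u=2\log K$, use $\chi_tX_t^2\le u\chi_tv_{t-1}+(X_t^2-uv_{t-1})_+$, and sum (14) over $t$. We obtain
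$$\mathbb E_0L_T^2\le1+u\,\mathbb E_0v_T+\frac{4T\varepsilon^2}{K\sqrt{d'}}\le1+\frac{2\log K+2\log d'}{\sqrt{d'}}\le5.$$

By (12), (13) and Cauchy–Schwarz, the average of $\Pr_{i,j}[N_i>n_0]$ over $j$ is at most $\sqrt{5/80}=1/4$. Fix a sign $j$ for which this probability is at most $1/4$. Since $K\ge6$,
$$\mathbb E_{i,j}N_i\le T/6+T/4.$$
In expectation, $T/2$ episodes have $\xi_j=1$, so at least $T/12$ episodes have $\xi_j=1$ and do not pull arm $i$. In each of them, the chosen arm is worse than the optimal one by at least $H_1\varepsilon/4$. The expected regret in instance $(i,j)$ is therefore at least $H_1\varepsilon T/48$.

Thus either instance $0$ or some instance $(i,j)$ has expected regret at least
$$\frac{H_1\varepsilon T}{320}=\Omega\Big(\sqrt{H^3S^{k-1}AT\log d}\Big).$$
Taking the larger of the two lower bounds proves the theorem. ∎

**Remark (Stationary dynamics).** If $S^{k-1}\ge9$, the same proof applies to kernels that do not depend on $h$. Replace the strings by a complete binary tree of depth $b=\lfloor\log_2(N-1)\rfloor-1$. Let each pair of a leaf and an action be an arm, with one of them safe, and give reward $1$ at every step spent in *win*. Then $K=2^bA-1=\Theta(NA)$, $K\ge6$, and $H_1=H-b-1\ge H/3$. This gives the lower bound $\Omega\big(\sqrt{H^2S^{k-1}(S+\log d)AT}\big)$ in the exact model of Efroni et al. [2022a].
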